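# Sharp width threshold for quantitative trait loci identification via additive models with random networks

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** The additive random-weight network FNAM of Wang *et al.* (2018) identifies quantitative trait loci (QTL) by ranking single nucleotide polymorphisms (SNPs) by the size of their fitted components. All $d$ components share the same $h$ output weights, so some rankings may be excluded before any phenotype is observed. We ask which lists of top SNPs the network is able to report.

**Results:** For lists of $k$ SNPs, the critical width is $h=2k\log(d/k)$. At a fraction $\rho<1$ of this width, no choice of output weights recovers more than a fraction $\rho+o(1)$ of a random set of $k$ causal SNPs. This holds for every genotype matrix, sample size and training rule. Above the critical width, if the score treats the SNPs alike, *every* set of $k$ SNPs can be reported, in *every* order. For the original score on arbitrary genotypes, a constant multiple of that width suffices. The constant 2 improves on the constant $2e$ given by the neighborliness of random polytopes, and it is optimal.

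## 1 Introduction

Imaging genetics looks for SNPs that influence quantitative measurements of the brain. Models in this field are usually compared by prediction error, but it is their lists of top-ranked SNPs that go on to biological study.

Wang *et al.* (2018) introduced FNAM to capture non-linear genetic effects at the cost of one ridge regression. Each hidden node adds up one random function of every SNP, and only the weight of the node is trained. They used 50 nodes to rank 3123 SNPs in the Alzheimer's Disease Neuroimaging Initiative (ADNI) cohort, and found that the prediction error changes little with the number of nodes. Their generalization bound concerns a relaxed model with a separate output weight for each node and SNP. In the implemented network, the weights are shared: raising the score of one SNP moves the scores of all the others.

This leads to a question that comes before statistical power. Once the hidden layer is drawn, do there exist output weights that put the causal SNPs at the top? Our contributions are the following.

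- We prove that $(2+\epsilon)k\log(d/k)$ nodes make all top-$k$ rankings available simultaneously, provided the score treats the SNPs alike. The proof exploits the fact that an importance score ignores the sign of an effect.
- We prove a matching converse for every quadratic importance score, with no assumption on allele frequencies or linkage disequilibrium. Each causal SNP in a short list costs $2\log(d/k)$ nodes.
- Both results hold for the network as implemented, with tanh activation, uncentered uniform weights and shared biases.

**Notation:** We write $|\cdot|$ for the Euclidean norm or the size of a set, and $\|\cdot\|_F$, $\|\cdot\|_{op}$ for the Frobenius and operator norms. For a block vector $z=(z_j)$, $z_S$ is its restriction to $S$. Logarithms are natural. Positive constants $c,C$ may change between occurrences and do not depend on $d$. Inequalities are claimed for all large $d$.

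## 2 Related work

Random-weight networks have mainly been analyzed as predictors (Igelnik and Pao, 1995; Rahimi and Recht, 2009). Xu *et al.* (2022) studied support recovery in neural additive models, but gave each feature its own trainable weights, so our question does not arise there.

The closest results concern $d$ random points in $\mathbb R^h$. Gardner (1988) computed the capacity of a perceptron by the replica method. For a typical sparse labeling, her formula gives the dimension $2k\log(d/k)$. Chung *et al.* (2018) extended that method to manifolds, and Baldi and Vershynin (2021) gave rigorous capacity estimates for sparse targets up to constant factors.

For Gaussian points, Donoho and Tanner (2009) proved that a *typical* signed $k$-subset spans a face of the symmetric convex hull once $h$ exceeds about $2k\log(d/k)$. They proved that *all* signed $k$-subsets do so once $h$ exceeds about $2ek\log(d/k)$. Bayati *et al.* (2015) extended the typical-face threshold to a class of non-Gaussian matrices when $k,h,d$ are proportional. A face supplies a linear functional whose $k$ largest absolute values occur on the chosen subset. As far as we know, $2e$ was therefore the best constant for realizing every top-$k$ list, even in the linear Gaussian case. Face counts give no converse for our problem, because a top list need not be a face and its signs are free.

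Realizing all top-$k$ sets is also studied in retrieval (Weller *et al.*, 2025). Designed embeddings need only $2k+1$ dimensions (Alon *et al.*, 1985). Bangachev *et al.* (2026) showed that dimension $\Theta(k\log(d/k))$ is necessary and sufficient for a margin of the best order. Our embeddings are random, no margin is imposed, and the leading constant is determined.

## 3 Reportable SNP lists of the additive model

Let $X\in\{0,1,2\}^{n\times d}$ be a fixed genotype matrix with no zero column. For one phenotype, FNAM predicts $\sum_j f_j(x_j)$, where

$$f_j(x)=\sum_{t=1}^h a_t\,\phi(v_{tj}x+b_t).\tag{1}$$

The $v_{tj}$ and $b_t$ are independent and uniform on $[0,1]$. We take $\phi$ to be tanh or the identity, and regard $f_j$ as a vector $f_j(a)\in\mathbb R^3$ indexed by the genotypes $0,1,2$. If $p_{jx}$ is the frequency of genotype $x$ at SNP $j$, the score in Equation (9) of Wang *et al.* (2018) is

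$$w_j(a)=\|f_j(a)\|_j,\qquad \|z\|_j^2=\frac{p_{j0}z_0^2+p_{j1}z_1^2+p_{j2}z_2^2}{p_{j1}+4p_{j2}}.\tag{2}$$

More generally, a *quadratic score* uses any seminorms $\|z\|_j=(z^{\mathrm T}D_jz)^{1/2}$, with $D_j\succeq0$ fixed before the hidden layer is drawn. The standard deviation of a fitted component is another example.

**Definition:** A *reportable list* is a set $T(a,\tau)=\{j:w_j(a)>\tau\}$ with $a\in\mathbb R^h$ and $\tau\ge0$. A sequence $(j_1,\dots,j_k)$ of distinct SNPs is a *reportable ranking* if some $a$ gives $w_{j_1}(a)>\dots>w_{j_k}(a)>w_j(a)$ for every other $j$.

FNAM computes $a=(G^{\mathrm T}G+\gamma I)^{-1}G^{\mathrm T}y$, where $G$ is the matrix of hidden outputs. When $G$ has rank $h$, this map is onto. The reportable rankings are then exactly those that the algorithm returns for some phenotype vector $y$.

### 3.1 Structure of the hidden layer

We condition on the biases throughout. Write

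$$\big(\phi(b_t),\ \phi(v_{tj}+b_t),\ \phi(2v_{tj}+b_t)\big)=\mu_t+\psi_{tj},\qquad \mathbb E\psi_{tj}=0.$$

Then

$$f_j(a)=\mu(a)+\xi_j(a),\qquad \mu(a)=\sum_ta_t\mu_t,\qquad \xi_j(a)=\sum_ta_t\psi_{tj}.\tag{3}$$

The $\psi_{tj}$ are independent, and their law depends only on the row $t$. They lie in $F=\{z:z_0=0\}$ for tanh, and in $F=\mathbb R(0,1,2)$ for the identity. Identify $F$ with $\mathbb R^q$, $q\le2$, and let $\Sigma_t$ be their covariance. Uniformly in the biases,

$$|\psi_{tj}|\le C,\qquad \Sigma_t\succeq cI,\qquad \lim_{\eta\to0}\ \sup_{t,\,|u|=1,\,x}\mathbb P\big(|\langle u,\psi_{tj}\rangle-x|\le\eta\big)=0.\tag{4}$$

This is clear for the identity. For tanh and $u\ne0$, the analytic function $u_1\tanh(v+b)+u_2\tanh(2v+b)$ is not constant: this is clear if $u_2=0$, and otherwise it has a pole at $v=-b/2+i\pi/4$. Its law thus has positive variance and no atoms. Compactness in $(b,u)$ gives uniformity.

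**Definition:** A quadratic score is *balanced* if all the $\|\cdot\|_j$ restrict to the same non-zero seminorm on $F$, not depending on $d$.

Score (2) is balanced for every $X$ when $\phi$ is the identity. For tanh it is balanced when all SNPs have a common fixed ratio $p_{j2}/p_{j1}$. The genotype-contrast score $\|z\|^2=(z_1-z_0)^2+(z_2-z_0)^2$ is balanced for every $X$.

## 4 Ranking ability analysis

We let $d\to\infty$ with

$$L:=\log(d/k)\to\infty,\qquad \frac{k}{\log\log d}\to\infty,\qquad \frac{h}{2kL}\to\rho\in(0,\infty).\tag{5}$$

In particular, $k=o(h)$ and $\log h=o(k)$. There is no condition on $n$.

**Theorem 1:** With probability tending to one, every sequence of $k$ distinct SNPs is a reportable ranking, in each of the following cases:

(i) the score is balanced and $\rho>1$;

(ii) the score is (2), $X$ is arbitrary, and $\rho$ exceeds an absolute constant $\rho_0$.

**Theorem 2:** Take any quadratic score and let $\rho<\rho'<1$. Let $S$ be a uniformly random set of $k$ SNPs, independent of the hidden layer. With probability tending to one, every reportable list $T$ with $|T|\le kL^2$ satisfies $|T\cap S|<\rho'k$.

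For a balanced score, the network thus passes at $\rho=1$ from reporting almost no $k$-set to reporting all of them. Theorem 2 covers all output weights, including weights chosen with knowledge of $S$.

**Corollary 3:** Suppose a fixed number $m\ge1$ of phenotypes have their own output weights, and SNPs are ranked by the largest of their $m$ scores. For a balanced score, the maximum of $|T\cap S|/k$ over reportable lists of length at most $k$ tends in probability to $\min(1,m\rho)$.

**Proof:** A list is now a union of $m$ single-phenotype lists, so Theorem 2 gives the upper bound. For the lower bound, apply Theorem 1(i) to $m$ disjoint subsets of $S$ of size $\lfloor(\min(\rho,1/m)-\epsilon)k\rfloor$. Then rescale the $m$ weight vectors to a common threshold. □

### 4.1 Concentration and correction

The next two lemmas use only independence, centering and (4). For a fixed set $S$ of any size and deterministic weights $|\omega_t|\le C$, put

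$$\Psi_t=(\psi_{tj})_{j\in S},\qquad \Delta_\omega=\frac1h\sum_t\omega_t\big(\Psi_t\Psi_t^{\mathrm T}-\mathbb E\Psi_t\Psi_t^{\mathrm T}\big).$$

We write $\Delta_1$ when all the weights are 1. The first lemma is a block form of the Hanson–Wright inequality, and its proof follows Rudelson and Vershynin (2013).

**Lemma 4:** (i) If $\Psi$ stacks distinct vectors $\psi_{tj}$, and $A$ has $p$ rows and $\|A\|_{op}\le1$, then $\mathbb Ee^{c|A\Psi|^2}\le2^p$.

(ii) If $\|B\|_F\le1$, then $\mathbb P(|\langle B,\Delta_\omega\rangle|>x)\le2e^{-ch\min(x,x^2)}$.

**Proof:** Hoeffding's lemma gives $\mathbb Ee^{\langle z,\Psi\rangle}\le e^{C|z|^2}$. Averaging over $z=\sqrt{2\lambda}A^{\mathrm T}g$, with $g$ standard Gaussian, gives $\mathbb Ee^{\lambda|A\Psi|^2}\le\mathbb Ee^{C\lambda|A^{\mathrm T}g|^2}$ for every $A$. This proves (i).

The off-diagonal blocks of $\Psi_t^{\mathrm T}B\Psi_t$ sum to the average of $4\Psi_{t,I}^{\mathrm T}B_{I,S\setminus I}\Psi_{t,S\setminus I}$ over all $I\subset S$. The two vectors in this product are independent. By Jensen's inequality and the two bounds above, the moment generating function is at most $e^{C\lambda^2}$ for $|\lambda|\le c$. Hoeffding's lemma gives the same bound for the centered diagonal blocks. Combine the two parts by Cauchy–Schwarz and apply Chernoff's bound over the independent rows. □

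Let $s=\lfloor h/L\rfloor$. For $e=(e_j)_{j\le d}$ with $e_j\in\mathbb R^q$, define the norm

$$\|e\|_{(s)}=\max_{|T|\le s}|e_T|/\sqrt s.$$

The next lemma converts a small error in this norm into a small error at every SNP. It is a variant of the width estimates of Kashin (1977) and Garnaev and Gluskin (1984), proved with the block decomposition of Candès *et al.* (2006).

**Lemma 5:** Let $\mathcal A\subset\mathbb R^h$ be a fixed subspace of codimension at most 3. With probability tending to one, the following hold with $C$ independent of $\rho$.

(i) $\|\xi(a)\|_{(s)}\le C\sqrt L\,|a|$ for every $a$.

(ii) For every $S$ with $|S|\le s$ and every $e$, some $a\in\mathcal A$ satisfies $\xi_j(a)=e_j$ on $S$ and $|\xi_j(a)-e_j|\le C\|e\|_{(s)}$ off $S$.

**Proof:** Let $\xi^*$ be the adjoint of $\xi$, so that $(\xi^*z)_t=\sum_j\langle\psi_{tj},z_j\rangle$. We first show that, with probability tending to one, every $z$ with at most $2s$ non-zero blocks satisfies

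$$c\sqrt h\,|z|\le\operatorname{dist}(\xi^*z,\mathcal A^\perp)\le|\xi^*z|\le C\sqrt h\,|z|.\tag{6}$$

There are at most $e^{(2+o(1))h}$ supports. On each, the unit sphere has a net of any fixed precision with $e^{o(h)}$ points. Lemma 4(ii) with $B=zz^{\mathrm T}$ and a union bound give the upper estimate. Taking adjoints gives (i).

For the lower estimate, fix a unit vector $z$ and a vector $y\in\mathbb R^h$. Then $\mathbb P(|(\xi^*z)_t-y_t|\le\eta)\le p(\eta)$, where $p(\eta)\to0$ as $\eta\to0$, uniformly in $z,y,t$. Indeed, if some $|z_j|\ge\sqrt\eta$, condition on the other blocks and use (4). Otherwise use the Berry–Esseen theorem. For a small fixed $\eta$, it follows that

$$\mathbb P\big(|\xi^*z-y|\le\eta\sqrt{h/2}\big)\le2^hp(\eta)^{h/2}\le e^{-3h}.$$

Take a union bound over $c\eta$-nets for $z$, and over a $c\eta\sqrt h$-net of the ball of radius $C\sqrt h$ in $\mathcal A^\perp$, which has bounded size. This proves (6).

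Now let $z$ be any vector with $\xi^*z\in\mathcal A^\perp$, and put $N=\sum_{j\notin S}|z_j|$. Sort the indices outside $S$ by decreasing $|z_j|$ and cut them into groups $T_1,T_2,\dots$ of size $s$. Then $\sum_{i\ge2}|z_{T_i}|\le N/\sqrt s$. By (6),

$$|z_{S\cup T_1}|\le C\sum_{i\ge2}|z_{T_i}|\le CN/\sqrt s.$$

Hence $\langle e,z\rangle\le C\|e\|_{(s)}N$ for every $z$ orthogonal to $\xi(\mathcal A)$. No hyperplane can therefore strictly separate $e$ from the closed convex set

$$\xi(\mathcal A)+\{y:\ y_S=0,\ \max_j|y_j|\le C\|e\|_{(s)}\}.$$

So $e$ belongs to this set, which is (ii). □

### 4.2 Every ranking above the threshold

**Proof of Theorem 1:** Let $\mathcal A=\{a:\mu(a)=0\}$. On this subspace, $w_j(a)=\|\xi_j(a)\|_j$. We may assume $\rho>1$, so $s\ge k$.

For (ii), score (2) satisfies $\|(0,1,2)\|_j=1$, and $\|z\|_j\le|z|$ on $F$. Apply Lemma 5(ii) with $e_{j_i}=(2-i/k)(0,1,2)$ and $e_j=0$ elsewhere. The chosen SNPs receive scores $2-i/k\ge1$. All others receive at most $C\sqrt{k/s}\le C/\sqrt\rho$, which is less than 1 for large $\rho$.

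For (i), we try a fixed number $r$ of nearly orthogonal sign patterns on each set $S$. We show that the *total* error of these attempts is bounded independently of $r$, with a failure probability small enough for a union bound over $S$. One attempt is then accurate enough for Lemma 5 to repair. Choosing the best of several sign patterns is familiar from peak reduction in communications (Bäuml *et al.*, 1996).

Fix $\epsilon\in(0,1)$ with $\lambda:=(1+\epsilon)/\sqrt\rho<1$. Below, constants may depend on $\epsilon$, $\rho$ and the score, but not on $r$. We fix $r$ before letting $d\to\infty$.

*Step 1: normalization.* Apply a fixed surjective linear map to the $\psi_{tj}$ so that the common seminorm becomes the Euclidean norm. This may reduce $q$, and it preserves (4).

Let $U$ maximize $\sum_t\log\operatorname{tr}(\Sigma_tU)$ among positive semidefinite matrices of trace one. Divide row $t$ by $\sqrt{\operatorname{tr}(\Sigma_tU)}\in[c,C]$, absorbing this factor into $a_t$ and $\mathcal A$. Now $\operatorname{tr}(\Sigma_tU)=1$ for every $t$.

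Put $M=h^{-1}\sum_t\Sigma_t$. Optimality gives $\operatorname{tr}(MU')\le1$ for every admissible $U'$, so $M\preceq I$. Since $\operatorname{tr}(MU)=1$, we also have $MU=U$. Write $U=\gamma_1y_1y_1^{\mathrm T}+\gamma_2y_2y_2^{\mathrm T}$ in an orthonormal eigenbasis, omitting the second term if $q=1$. The unit vectors $u^\pm=\sqrt{\gamma_1}y_1\pm\sqrt{\gamma_2}y_2$ satisfy

$$Mu^\pm=u^\pm,\qquad \tfrac12\big(u^+(u^+)^{\mathrm T}+u^-(u^-)^{\mathrm T}\big)=U.$$

*Step 2: the candidates on $S$.* Fix a $k$-set $S$ and number its elements $0,\dots,k-1$. Let $u_j$ be $u^+$ or $u^-$ according to the parity of $j$. For $i\le r$, let $z^i_j=\pm u_j$, with the sign given by the $i$-th lowest binary digit of $j$.

We have $|z^i|^2=k$, and $|\langle z^i,z^{i'}\rangle|\le2^r$ for $i\ne i'$. The matrix $K$ with columns $z^i/\sqrt k$ therefore has $\|K\|_{op}\le2$. Define the Hebbian weights

$$Z_{ti}=\langle z^i,\Psi_t\rangle/\sqrt k,\qquad a^i_t=\sqrt k\,Z_{ti}/h.$$

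By Step 1, $\mathbb EZ_{ti}^2=1+O(1/k)$ and $\xi_S(a^i)=z^i+\Delta_1z^i$.

Apply Lemma 4(ii) to $B=YK^{\mathrm T}/2$, where $Y$ runs over a $1/2$-net of the $qk\times r$ matrices of Frobenius norm one. This net has at most $5^{qkr}=e^{o(h)}$ points. Thus $\|\Delta_\omega K\|_F\le C$ outside an event of probability $e^{-h}$. We use this with $\omega_t=1$ and with $\omega_t$ equal to each entry of $\Sigma_t$. Outside an event of probability $5e^{-h}$, we obtain

$$\sum_i|\xi_S(a^i)-z^i|^2\le Ck,\qquad \|Z\|_{op}^2\le Ch,\qquad \sum_i\Big\|\frac1h\sum_tZ_{ti}^2\Sigma_t-M\Big\|_F^2\le C.\tag{7}$$

Let $\tilde a^i$ be $a^i$ with the entries for which $|Z_{ti}|>k^{1/4}$ set to zero. By Lemma 4(i), $\mathbb E\exp(2c\sum_iZ_{ti}^2)\le2^r$. Hence

$$\mathbb E\exp\Big(c\sum_iZ_{ti}^2\,\mathbf 1\{|Z_{ti}|>k^{1/4}\}\Big)\le1+2^re^{-c\sqrt k}\le2.$$

By independence of the rows, the removed values $Z_{ti}^2$ sum to at most $Ch$, outside an event of probability $e^{-h}$. If $\tilde A$ is the matrix with columns $\tilde a^i$, this and (7) give

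$$\sum_i|a^i-\tilde a^i|^2\le C/L,\qquad \|\tilde A\|_{op}^2\le C/L.\tag{8}$$

*Step 3: the candidates off $S$.* Condition on the columns in $S$, and assume (7) and (8). Let $\mathcal I$ be the set of $i$ for which

$$\sum_t(\tilde a_t^i)^2\Sigma_t\preceq(1+\epsilon)\frac kh I.$$

By (7), $|\mathcal I|\ge r-C/\epsilon^2\ge r/2$ for large $r$.

Take $i\in\mathcal I$, $j\notin S$, a unit vector $u$ and a fixed $x>0$. Since $|\tilde a^i_t|\le k^{3/4}/h=o(k/h)$, Bernstein's inequality gives

$$\mathbb P\big(\langle u,\xi_j(\tilde a^i)\rangle>x\big)\le\exp\Big(-(1-o(1))\frac{x^2\rho L}{1+\epsilon}\Big).$$

With $x=(1-\epsilon/10)\lambda$ and a finite net of directions, this yields

$$\mathbb P\Big(\max_{i\in\mathcal I}|\xi_j(\tilde a^i)|>\lambda\Big)\le e^{-(1+\epsilon/2)L}.$$

Also, $\mathbb E\exp(cL\sum_i|\xi_j(\tilde a^i)|^2)\le4^r$, by (8) and Lemma 4(i).

Put $Y_j=\sum_{i\in\mathcal I}(|\xi_j(\tilde a^i)|-\lambda)_+^2$ and $\eta=\epsilon/8$. Hölder's inequality gives

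$$\mathbb Ee^{\eta cLY_j}\le1+4^{r\eta}e^{-(1-\eta)(1+\epsilon/2)L}\le1+e^{-L}.$$

The $Y_j$ are independent, and $(1+e^{-L})^d\le e^k$. By Markov's inequality, outside an event of probability $e^{-h}$,

$$\sum_{i\in\mathcal I}\sum_{j\notin S}\big(|\xi_j(\tilde a^i)|-\lambda\big)_+^2\le Ck.\tag{9}$$

*Step 4: selection and repair.* Since $\binom dk\le e^{k(L+1)}\le e^{h/2}$, the bounds (7)–(9) hold for all $S$ at once with probability tending to one. We also assume the conclusions of Lemma 5.

Let $\Pi$ be the orthogonal projection onto $\mathcal A$. By (8),

$$\sum_i|\tilde a^i-\Pi\tilde a^i|^2\le3\|\tilde A\|_{op}^2\le C/L.$$

Averaging over $\mathcal I$, we find an index $i$ with

$$\frac{|\xi_S(a^i)-z^i|^2}{k}+\frac1k\sum_{j\notin S}\big(|\xi_j(\tilde a^i)|-\lambda\big)_+^2+L|a^i-\tilde a^i|^2+L|\tilde a^i-\Pi\tilde a^i|^2\le\frac Cr.$$

Set $y_j=z^i_j$ on $S$. Off $S$, let $y_j$ be the point nearest to $\xi_j(\tilde a^i)$ in the centered ball of radius $\lambda$. By the last display and Lemma 5(i), the vector $e=y-\xi(\Pi\tilde a^i)$ has $\|e\|_{(s)}\le C/\sqrt r$.

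Add to $\Pi\tilde a^i$ the correction supplied by Lemma 5(ii). The resulting $a\in\mathcal A$ has $\xi_j(a)=z^i_j$ on $S$, so these scores equal 1. Every other score is at most $\lambda+C/\sqrt r$, which is less than 1 for large $r$.

Finally, apply Lemma 5(ii) once more, with $e_j$ a sufficiently small positive multiple of $z^i_j$ on $S$ and zero elsewhere. Choosing distinct multiples puts $S$ in any prescribed order. □

The proof of (i) also covers Gaussian slopes with the identity activation. Boundedness enters only through the Hoeffding, Bernstein and Berry–Esseen estimates, whose Gaussian counterparts suffice. Thus $2e$ is reduced to 2 for top lists in the setting of Donoho and Tanner as well. This does not conflict with their result, which prescribes the signs.

### 4.3 Limited recovery below the threshold

Output weights may be concentrated on a few nodes, so we cannot treat the scores as Gaussian. We use a change of measure instead.

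**Lemma 6:** For each $\epsilon\in(0,1/4]$ there is $\delta_0>0$ with the following property. Let $t$ range over any set of rows, and suppose that $|\theta_t|\le\delta_0$ and $\sum_t\theta_t^{\mathrm T}\Sigma_t\theta_t\le2(1-2\epsilon)L$. Then, for all vectors $g_t\in\mathbb R^q$,

$$\mathbb P\Big(\sum_t\langle g_t,\psi_{tj}-\Sigma_t\theta_t\rangle\ge0\Big)\ge e^{-(1-\epsilon)L}.$$

**Proof:** Let $\mathbb Q$ have density $\Lambda=\prod_t(1+\langle\theta_t,\psi_{tj}\rangle)$. For small $\delta_0$, each factor is at least $1/2$. Under $\mathbb Q$, the $\psi_{tj}$ are independent, with means $\Sigma_t\theta_t$ and covariances at least $cI$.

The sum $Y$ in the statement is therefore centered under $\mathbb Q$, with $\mathbb E_{\mathbb Q}Y^4\le C(\mathbb E_{\mathbb Q}Y^2)^2$. Hölder's inequality gives $\mathbb E_{\mathbb Q}Y_+=\frac12\mathbb E_{\mathbb Q}|Y|\ge c(\mathbb E_{\mathbb Q}Y^2)^{1/2}$. Hence $\mathbb Q(Y\ge0)\ge c$.

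Under $\mathbb Q$, the variable $\log\Lambda$ has variance $O(L)$. Expanding $(1+x)\log(1+x)$ shows that its mean is at most $(1+C\delta_0)(1-2\epsilon)L\le(1-3\epsilon/2)L$. So $\mathbb Q(\log\Lambda\le(1-5\epsilon/4)L)\to1$, and $\mathbb P(Y\ge0)\ge ce^{-(1-5\epsilon/4)L}$. □

We also use the following bound (Warren, 1968; Pollack and Roy, 1993): $N\ge p$ real polynomials of degree at most two in $p$ variables take at most $(CN/p)^p$ sign patterns in $\{-,0,+\}^N$.

Write $\mathbb P_H$ for probability when the slopes in the rows $H$ are kept and all other slopes are redrawn. Put $\Gamma_\alpha=\sum_t\alpha_t^2\Sigma_t$.

**Lemma 7:** Fix $\epsilon,\eta\in(0,1/4]$. In the setting of Theorem 2, there is a constant $r$ such that the following hold with probability tending to one.

(A) For all $\alpha\ne0$, $\ \sum_{j\in S}\xi_j(\alpha)^{\mathrm T}\Gamma_\alpha^{-1}\xi_j(\alpha)\le(1+\epsilon)h$.

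(B) For all $S'\subset S$, at most $r$ rows satisfy $|\sum_{j\in S'}\psi_{tj}|>\eta k$.

(C) Whenever $|H|\le r$ and $|T(a,\tau)|\le kL^2$, we have $\sum_j\mathbb P_H(w_j(a)>\tau)\le kL^3$. Here $a$ and $\tau$ stay fixed during the redrawing.

(D) Let $J=\{j:\|y+\xi_j(a')\|_j>\tau\}$, where $y\in\mathbb R^3$, $\tau\ge0$, and $a'$ has at most $r$ non-zero entries. Every such set with $|J|\le de^{-\epsilon L/2}$ has $|J\cap S|<\eta k$.

**Proof:** (A) Call the sum $Q$, and assume $Q>0$. Put $z_j=\Gamma_\alpha^{-1}\xi_j(\alpha)$ and $W=\sum_{j\in S}z_jz_j^{\mathrm T}$. Then

$$Q=\sum_t\alpha_t\langle z,\Psi_t\rangle=\sum_t\alpha_t^2\operatorname{tr}(\Sigma_tW).$$

Cauchy–Schwarz gives $Q\le\sum_t\langle z,\Psi_t\rangle^2/\operatorname{tr}(\Sigma_tW)$. This bound is unchanged by rescaling $z$, so in it we take $|z|^2=\operatorname{tr}W=1$.

Choose $W'$ from a fixed finite net of positive semidefinite matrices of trace one, so that $\operatorname{tr}(\Sigma_tW')$ and $\operatorname{tr}(\Sigma_tW)$ agree within a factor $1+\epsilon/4$ for all $t$. With $\omega_t=1/\operatorname{tr}(\Sigma_tW')$,

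$$Q\le(1+\epsilon/4)\big(1+\epsilon/4+\|\Delta_\omega\|_{op}\big)h.$$

Lemma 4(ii) and a net of $9^{qk}=e^{o(h)}$ unit vectors show that $\|\Delta_\omega\|_{op}\to0$ in probability for each $W'$.

(B) By Hoeffding's inequality, the failure probability is at most $2^kh^r(Ce^{-c\eta^2k})^r$. Since $\log h=o(k)$, this tends to zero for large $r$.

(C) We use the double-sample argument of Vapnik and Chervonenkis (1971). Fix $H$, condition on its rows, and draw a second copy of the other rows. If (C) fails at some $(a,\tau)$, then with conditional probability at least $1/2$ the second copy has at least $kL^3/2$ scores above $\tau$. The first copy has at most $kL^2$.

Swap each column between the two copies independently with probability $1/2$. This preserves their joint law. For any fixed pattern of the $2d$ exceedance indicators, Chernoff's bound shows that such an imbalance has probability at most $e^{-ckL^3}$. The indicators are determined by the signs of quadratics in $(a,\tau)$, so there are at most $(Cd/h)^{h+1}=e^{O(kL^2)}$ patterns. There are $e^{o(k)}$ choices of $H$, and a union bound finishes the argument.

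(D) Given the hidden layer, there are at most $h^r(Cd)^{r+4}=e^{o(kL)}$ such sets $J$. For each one of the stated size, the probability over $S$ that $|J\cap S|\ge\eta k$ is at most $2^ke^{-\epsilon\eta kL/2}$. □

**Proof of Theorem 2:** Choose $\epsilon\in(0,1/4]$ so small that

$$\frac{(1+\epsilon)\rho}{(1-\epsilon)^2(1-2\epsilon)}<\rho'-\epsilon,\tag{10}$$

and put $\ell=2(1-2\epsilon)L$. Then choose constants $\delta$, $\zeta$ and $\eta$, each sufficiently small in terms of the preceding ones. In this proof, $c,c_1,C$ depend only on $\phi$.

Assume (A)–(D). Suppose that $T=T(a,\tau)$ has $|T|\le kL^2$ and $|T\cap S|\ge\rho'k$. We construct a set that violates (D).

*Step 1: splitting the weights.* Raising $\tau$ slightly and perturbing $a$ leaves $T$ unchanged, so we may assume that every $a_t\ne0$. Put $\alpha_t=\max(-\delta,\min(a_t,\delta))$, and rescale $(a,\tau)$ so that $|\alpha|^2=L$. This is possible by continuity, because $\delta^2h>L$.

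Let $\beta=a-\alpha$, so that $\alpha_t\beta_t=\delta|\beta_t|$. Montgomery-Smith (1990) used this type of splitting for tails of Rademacher sums. The matrix $\Gamma=\Gamma_\alpha$ lies between $cLI$ and $CLI$.

*Step 2: selecting causal SNPs.* By convexity, for each $j$ there is $u_j\in F$ with $u_j^{\mathrm T}\Gamma u_j=\ell$ such that

$$\|f_j(a)+z\|_j\ge w_j(a)\quad\text{whenever } z\in F \text{ and } \langle u_j,z\rangle\ge0.\tag{11}$$

Take a rescaled subgradient, or any direction if zero is a subgradient. Note that $c\le|u_j|\le C$.

If $\langle u_j,\xi_j(\alpha)\rangle>(1-\epsilon)\ell$, then $j$ contributes more than $(1-\epsilon)^2\ell$ to the sum in (A). By (10), at least $\epsilon k$ members of $T\cap S$ therefore satisfy

$$\langle u_j,\xi_j(\alpha)\rangle\le(1-\epsilon)\ell.\tag{12}$$

Among them, the pigeonhole principle gives a set $S'$ of size at least $c\epsilon\zeta^2k$ whose vectors $u_j$ all lie within $\zeta$ of one of them, called $u$. By (B), there is a set $H$ of at most $r$ rows outside which

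$$\Big|\sum_{j\in S'}\psi_{tj}\Big|\le\zeta|S'|.\tag{13}$$

*Step 3: a set with large overlap.* Let $a'$ agree with $a$ on $H$ and vanish elsewhere. Define

$$y=\sum_{t\notin H}a_t\alpha_t\Sigma_tu,\qquad J=\{j:\|\mu(a)+y+\xi_j(a')\|_j>\tau\},\qquad B=\sum_{t\notin H}|\beta_t|.$$

For $j\in S'$, we have $u_j^{\mathrm T}\Sigma_tu\ge(1-\epsilon/2)u^{\mathrm T}\Sigma_tu$. Since $a_t\alpha_t=\alpha_t^2+\delta|\beta_t|$,

$$\langle u_j,y\rangle\ge(1-\epsilon/2)\ell-Cr+c_1\delta B.$$

On the other hand, (12) gives

$$\langle u_j,\xi_j(a-a')\rangle\le(1-\epsilon)\ell+Cr+R_j,\qquad R_j=\sum_{t\notin H}\beta_t\langle u_j,\psi_{tj}\rangle.$$

Each $R_j$ is at least $-CB$. By (13) and $|u_j-u|\le\zeta$, their average over $S'$ is at most $C\zeta B\le c_1\delta B/2$. Hence at least a fraction $c\delta$ of $S'$ has $R_j\le c_1\delta B$. This is also true when $B=0$.

For those $j$, we get $\langle u_j,y-\xi_j(a-a')\rangle\ge0$, because $\ell\to\infty$ while $r$ is fixed. By (11), they belong to $J$. Thus $|J\cap S|\ge c\delta\epsilon\zeta^2k\ge\eta k$.

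*Step 4: this set is small.* Take any $j\in J$. By convexity, there is $u'\in F$ such that adding any $z\in F$ with $\langle u',z\rangle\ge0$ to $\mu(a)+y+\xi_j(a')$ keeps its seminorm above $\tau$. Put $\theta_t=\alpha_tu$. After the rows outside $H$ are redrawn, $w_j(a)>\tau$ therefore holds whenever

$$\sum_{t\notin H}\langle a_tu',\psi_{tj}-\Sigma_t\theta_t\rangle\ge0.$$

Here $|\theta_t|\le C\delta\le\delta_0$ and $\sum_t\theta_t^{\mathrm T}\Sigma_t\theta_t\le\ell$. Lemma 6 gives $\mathbb P_H(w_j(a)>\tau)\ge e^{-(1-\epsilon)L}$. Summing over $J$ and using (C),

$$|J|\le kL^3e^{(1-\epsilon)L}=dL^3e^{-\epsilon L}\le de^{-\epsilon L/2}.$$

Together with Step 3, this contradicts (D). □

## 5 Consequences for the ADNI setting

Our results give a rule for choosing the width. If $k$ loci are to be reported for one phenotype, the network should have at least about $2k\log(d/k)$ nodes. Recruiting more subjects or tuning the ridge parameter cannot compensate for a narrower network.

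For $d=3123$ and $k=10$, the formula gives about 115 nodes, compared with the 50 used by Wang *et al.* (2018). For 100 loci among 600,000 SNPs, it gives about 1740. These are leading-order values, and lower-order terms may be substantial at $k=10$. They do not show that any SNP reported for ADNI is wrong. They do suggest that the stability of the list under changes of width should be checked separately from that of the prediction error.

Two limits should be noted. First, Theorem 1 shows that suitable output weights exist, and does not say that ridge regression finds them from a given noisy phenotype. Second, for tanh with score (2) on a panel with unequal genotype ratios, we locate the required width only between $2kL$ and $2\rho_0kL$.

## 6 Conclusion

We determined how wide an additive random network must be to report $k$ out of $d$ SNPs. Below $2k\log(d/k)$ nodes, every quadratic score misses a definite fraction of a typical causal set, however the network is trained. Above that width, a balanced score can produce every ranking of every $k$-set. To leading order, the hardest list needs no more nodes than a typical one.
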